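# A short proof of moderate deviations inequalities for Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Ryzhov used the mesh norm of the design to bound error probabilities in Gaussian process regression. We give a short, self-contained proof of their main inequality, in a form that holds at every sample size and doubles the exponent of the mesh norm. The required bound on the posterior variance is also proved, using one design point and univariate interpolation along a parabola. The original statement needs three qualifications, and we justify each with a counterexample.

## 1 Introduction

Let $D\subseteq\mathbb R^d$ be compact, and model an unknown function on $D$ as $f=m+\mathcal E$, where $m$ is known and $\mathcal E$ is a centered Gaussian process. After $f$ is observed on the design $X_n=\{x_1,\dots,x_n\}$, Gaussian process regression estimates $f(x)$ by its conditional mean $\hat f_n(x)$. The quality of the design is measured by the *mesh norm*

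$$h_n=\max_{y\in D}\min_{j\le n}\|y-x_j\|.$$

The main theorem of Li & Ryzhov (2022), their Theorem 3.1, concerns the law $\mu_n$ of

$$Z_n=\big(\hat f_n(x),\hat f_n(x^*),f(x),f(x^*)\big)^\top$$

for fixed $x,x^*\in D$. It is a large deviations upper bound at speed $h_n^{-s/2}$, where $s$ measures the smoothness of the kernel. Its principal application is to the probability of false ordering,

$$\pi_n(x,x^*)=P\big(\hat f_n(x)\le\hat f_n(x^*)-\delta\ \big|\ f(x)\ge f(x^*)\big),\qquad\delta>0.$$

We obtain the theorem and its applications from the single inequality

$$\mu_n(E)\le\exp\big(-C\,\Delta(E)^2\,h_n^{-s}\big),\tag{1}$$

valid for all $n$ and all Borel sets $E$. Here $\Delta(E)$ is the smallest size of estimation error compatible with $Z_n\in E$. The whole proof consists of Lemma 2.1, Theorem 3.1 and Corollary 3.1.

The original statement cannot be proved word for word, for three reasons.

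1. It is asserted for all closed $E$, but its proof treats a projection of $E$ as closed. For general closed sets it is false. We cover every set whose projection is closed, and (1) needs no such restriction.
2. It relies on a variance bound that can fail at boundary points of an arbitrary compact set. We prove this bound, and hence (1), at interior points and at boundary points satisfying a cone condition. Section 4.1 gives what we can prove at the remaining points.
3. The estimator is defined as the conditional mean, but the formula displayed for it omits $m$. We use the conditional mean. Section 4.2 determines exactly when the result also holds for the displayed formula.

The original proof combines an extension of the Gärtner-Ellis theorem, an eigenvector perturbation analysis, lower bounds on eigenvalues of kernel matrices, and the variance bound of Wu & Schaback (1993). The closest alternative is due to Wang et al. (2020), who combine that variance bound with a maximal inequality to control the tail of $\sup_x|f(x)-\hat f_n(x)|$. For Matérn kernels on convex bodies, their result already implies the speed $h_n^{-s}$. Applying a Gaussian tail bound directly to the error at a point is also standard (Srinivas et al., 2012). In each of these approaches, any rate in terms of $h_n$ must come from a separate variance bound.

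Our main contribution is a simpler proof of that bound. The usual proofs construct bounded weights on scattered design points that reproduce polynomials in $d$ variables. They do so by perturbing a unisolvent set (Wu & Schaback, 1993), or by using norming sets, Markov's inequality and the Hahn-Banach theorem (Jetter et al., 1999; Wendland, 2004, Ch. 3). We avoid this construction. Our weights are univariate Lagrange weights, independent of the design, the domain and the dimension.

Several ingredients are borrowed. The closing Fourier estimate is that of Wu & Schaback (1993). Absorbing a fraction of a maximum into the left-hand side is familiar from norming set arguments. Olevskii & Ulanovskii (2011) reduce a multivariate sampling theorem to one dimension, and Pawłucki & Pleśniak (1986) use polynomial curves to reach boundary points of a domain. We are not aware of an earlier proof of the variance bound that combines these ideas.

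Section 2 gives the assumptions and the variance bound, and Section 3 proves the main theorem. Sections 4 and 5 contain extensions and applications. The counterexamples are deferred to Section 6, and no earlier proof depends on them.

## 2 Gaussian process regression and the posterior variance

Section 2.1 describes the model, and Section 2.2 bounds the variance of the estimation error.

### 2.1 Model and assumptions

The mean $m$ is Lipschitz with constant $c_L$. The design points are deterministic and distinct, and $h_n\to0$. The covariance $k(y,y')=\phi(\|y-y'\|)$ of $\mathcal E$ is continuous and strictly positive definite. It has a spectral density $\tilde\phi\ge0$, normalized so that

$$\operatorname{Var}\Big(\sum_j\alpha_j\mathcal E(y_j)\Big)=\int_{\mathbb R^d}\Big|\sum_j\alpha_je^{i\omega^\top y_j}\Big|^2\tilde\phi(\omega)\,d\omega.\tag{2}$$

For some constants $s,M,c_{\tilde\phi}>0$, we assume

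$$\tilde\phi(\omega)\le c_{\tilde\phi}\|\omega\|^{-d-s},\qquad\|\omega\|>M.\tag{3}$$

Li and Ryzhov write $s_\infty$ for $s$. They also allow $\tilde\phi$ to be a generalized Fourier transform, a case we cover after Lemma 2.1.

Finally, $\phi$, viewed as an even function, is twice differentiable at zero with $\phi''(0)<0$. Hence $2(\phi(0)-\phi(t))/t^2$ extends to a positive continuous function on the compact set of distances between points of $D$. There are therefore $c_1,c_2>0$ with

$$c_1\|y-y'\|^2\le\operatorname{Var}\big(f(y)-f(y')\big)\le c_2\|y-y'\|^2,\qquad y,y'\in D.\tag{4}$$

Let $\mathcal L_ng$ be the linear combination of $k(\cdot,x_1),\dots,k(\cdot,x_n)$ that agrees with $g$ on $X_n$. The conditional mean is $\hat f_n=m+\mathcal L_n\mathcal E$. The error

$$e_n(y)=f(y)-\hat f_n(y)$$

is the projection of $\mathcal E(y)$, in $L^2(P)$, onto the orthogonal complement of $\mathcal E(x_1),\dots,\mathcal E(x_n)$. Thus $e_n$ is a centered Gaussian process that vanishes on $X_n$ and is independent of the observations. Its variance $P_{X_n}(y)$ is continuous in $y$ and at most $\phi(0)$. Projecting the increment of $\mathcal E$ between $y$ and its nearest design point gives

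$$P_{X_n}(y)\le c_2h_n^2,\qquad y\in D.\tag{5}$$

Write $B_{c,\rho}$ for the closed ball with center $c$ and radius $\rho$. A compact set $G\subseteq D$ satisfies the *cone condition* if there is $\rho>0$ such that, for each $y\in G$, the convex hull of $y$ and some ball $B_{c,\rho}$ lies in $G$. Compact convex sets with nonempty interior have this property, and it is preserved by finite unions.

We call a point *regular* if it lies in such a set $G$. Every interior point of $D$ is regular, and any two regular points lie in a common $G$.

### 2.2 Interpolation along a parabola

The idea is to interpolate the process at the point of largest variance, putting most of the weight on a design point, where the error is zero. Bending the interpolation path into a parabola keeps the other nodes inside $G$.

**Lemma 2.1.** *Suppose that $G\subseteq D$ satisfies the cone condition, and let $h=\max_{y\in G}\min_{j\le n}\|y-x_j\|$, so that $h\le h_n$. There is a constant $c_P$, independent of the design, such that*

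$$\max_{y\in G}P_{X_n}(y)\le c_Ph^s.$$

**Proof:** Fix an integer $r>s/2$, and let $\ell_0,\dots,\ell_{2r}$ be the Lagrange polynomials for the nodes $0,1,\dots,2r$. Since $\ell_j(0)=0$ for $j\ge1$, we can fix $\varepsilon\in(0,1)$ such that the weights $w_j=\ell_j(\varepsilon)$ satisfy $\sum_{j\ge1}|w_j|\le\frac12$. We have

$$q(\varepsilon)=\sum_{j=0}^{2r}w_jq(j)\quad\text{for every polynomial $q$ of degree at most }2r.\tag{6}$$

Taking $q=1$ shows that $\sum_{j\ge0}|w_j|\le2$. Put $\lambda=h/(\varepsilon\rho)$. We may assume $4r^2\lambda\le1$, since otherwise $h$ is bounded below and $P_{X_n}\le\phi(0)$ suffices.

Let $x$ maximize $\sigma=\sqrt{P_{X_n}}$ over $G$. Let $B_{c,\rho}$ be its ball from the cone condition, and let $y$ be a design point with $\|x-y\|\le h$. The parabola

$$z(t)=x+(t-\varepsilon)\Big(\frac{x-y}{\varepsilon}+t\lambda(c-x)\Big)$$

has $z(0)=y$ and $z(\varepsilon)=x$. For $1\le j\le2r$, the point $z(j)$ lies a fraction $j(j-\varepsilon)\lambda\le4r^2\lambda\le1$ of the way from $x$ to

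$$c+\frac{x-y}{j\varepsilon\lambda}\in B_{c,\rho},$$

so $z(j)\in G$. Moreover, $\|z(j)-x\|\le Lh$ for $0\le j\le2r$, where $L=4r^2\operatorname{diam}(G)/(\varepsilon\rho)$.

Let $R=\mathcal E(x)-\sum_{j\ge0}w_j\mathcal E(z(j))$. Since $e_n(y)=0$, the projection defining $e_n$ maps $R$ to $e_n(x)-\sum_{j\ge1}w_je_n(z(j))$. Projections do not increase norms, so

$$\sqrt{\operatorname{Var}R}\ \ge\ \sigma(x)-\sum_{j\ge1}|w_j|\,\sigma(z(j))\ \ge\ \tfrac12\sigma(x).\tag{7}$$

It remains to bound $\operatorname{Var}R$. By (2), it equals $\int|S|^2\tilde\phi$, where

$$S(\omega)=1-\sum_{j\ge0}w_je^{i\theta(j)},\qquad\theta(t)=\omega^\top(z(t)-x).$$

The polynomial $q(t)=\sum_{l<r}(i\theta(t))^l/l!$ has degree below $2r$, and $q(\varepsilon)=1$. By (6), $S(\omega)=\sum_jw_j\big(q(j)-e^{i\theta(j)}\big)$, so Taylor's theorem gives $|S(\omega)|\le2(Lh\|\omega\|)^r$. Also $|S(\omega)|\le3$. Split the integral at $\|\omega\|=M$, and in the outer part use (3) and substitute $\xi=Lh\omega$:

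$$\operatorname{Var}R\le4(Lh)^{2r}\int_{\|\omega\|\le M}\|\omega\|^{2r}\tilde\phi(\omega)\,d\omega+9c_{\tilde\phi}(Lh)^s\int_{\mathbb R^d}\frac{\min\{1,\|\xi\|^{2r}\}}{\|\xi\|^{d+s}}\,d\xi.$$

Both integrals are finite, the second because $0<s<2r$. Since $h\le\rho$, the right-hand side is at most a constant times $h^s$, and (7) completes the proof. □

The same proof covers a generalized Fourier transform of order $r_0$. In that case $\|\omega\|^{2r_0}\tilde\phi$ is locally integrable, and (2) holds whenever $\sum_j\alpha_jp(y_j)=0$ for all polynomials $p$ of degree below $r_0$ (Wendland, 2004, Sec. 8.2). If we choose $r\ge r_0$, then $R$ meets this requirement, by (6) with $q=p\circ z$.

## 3 Moderate deviations for a pair of points

Fix $x,x^*\in D$. Section 3.1 proves (1), and Section 3.2 deduces the theorem of Li and Ryzhov.

### 3.1 Finite-sample inequality

For $u\in\mathbb R^4$ and $E\subseteq\mathbb R^4$, define

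$$\Pi u=(u_3-u_1,\,u_4-u_2)^\top,\qquad\Delta(E)=\inf_{u\in E}\|\Pi u\|.$$

Then $\Pi Z_n=(e_n(x),e_n(x^*))^\top$. Let $C_n$ be the covariance matrix of this vector, and let $\Lambda_n$ be its largest eigenvalue.

**Theorem 3.1.** *For every $n$, every Borel set $E\subseteq\mathbb R^4$ and every positive $v_n\ge\Lambda_n$,*

$$\mu_n(E)\le\exp\Big(-\frac{\Delta(E)^2}{2v_n}\Big).\tag{8}$$

*One may always take $v_n=2c_2h_n^2$. If $x,x^*$ are regular, one may take $v_n=2c_Ph_n^s$.*

**Proof:** Let $\xi$ be standard Gaussian in $\mathbb R^2$, so that $P(\|\xi\|^2\ge t)=e^{-t/2}$. Since $\Pi Z_n$ has the law of $C_n^{1/2}\xi$,

$$\mu_n(E)\le P\big(\|\Pi Z_n\|\ge\Delta(E)\big)\le P\big(v_n\|\xi\|^2\ge\Delta(E)^2\big),$$

which is (8). Finally, $\Lambda_n\le\operatorname{tr}C_n=P_{X_n}(x)+P_{X_n}(x^*)$, so the two choices of $v_n$ follow from (5) and Lemma 2.1. □

Lemma 2.1 involves only the mesh norm of $G$. For regular points, we may therefore replace $h_n$ by a local mesh norm, and the design need only become dense near $x$ and $x^*$.

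### 3.2 Main asymptotic inequality

Theorem 3.1 of Li & Ryzhov (2022) asserts that, for closed $E$ and $a_n$ of exact order $h_n^{-s/2}$,

$$\limsup_{n\to\infty}\frac1{a_n}\log\mu_n(E)\le-\inf_{u\in E}I^l(u),\tag{9}$$

where

$$I^l(u)=\sup_{\gamma\in\mathbb R^2}\Big\{-\frac{\gamma^\top\Pi u}{\sqrt2}-\frac{c_l}2(\gamma^\top T)^2\Big\}.$$

There, $c_l>0$ bounds the limit superior of $a_n$ times each of the two smallest eigenvalues of $\operatorname{Cov}(Z_n)$. The unit vector $T=(T_1,T_2)^\top$, which is $(|T_{11}|,|T_{21}|)^\top$ in their notation, comes from a limiting eigenvector and is assumed to have distinct positive entries. Evaluating the supremum gives

$$I^l(u)=\begin{cases}\|\Pi u\|^2/(4c_l)&\text{if $\Pi u$ is a multiple of }T,\\+\infty&\text{otherwise.}\end{cases}\tag{10}$$

Our proof does not depend on how $c_l$ and $T$ are chosen.

**Corollary 3.1.** *Suppose that $x,x^*$ are regular, or that $s<4$. Let $0<a_n=O(h_n^{-s/2})$. For every $c_l>0$ and every unit vector $T$, inequality (9) holds for each closed $E$ such that $0\in\Pi E$ or $\Delta(E)>0$. In particular, it holds whenever $\Pi E$ is closed.*

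**Proof:** If $0\in\Pi E$, the right-hand side of (9) is zero and there is nothing to prove. If $\Delta(E)>0$, Theorem 3.1 provides $v_n$ with $a_nv_n\to0$, so the left-hand side is $-\infty$. □

This completes the proof of the main theorem. The corollary includes all compact sets and all finite unions of closed polyhedra, and hence the error events in Li and Ryzhov's applications. The only closed sets omitted are those that approach the subspace $\{\Pi u=0\}$ at infinity without meeting it. Section 6.1 shows that (9) can fail for them.

## 4 Extensions and variants

Section 4.1 recovers the constant $c_l$ with no condition on the domain or the event. Section 4.2 treats the uncentered estimator.

### 4.1 Arbitrary domains and single points

Consider $p\in\{1,2\}$ distinct points of $D$. For $p=1$, put $Z_n=(\hat f_n(x),f(x))^\top$ and $\Pi u=u_2-u_1$. Inequality (8) still holds, because $\xi_1^2\le\|\xi\|^2$. Let $\lambda_n$ be the $(p+1)$th largest eigenvalue of $\operatorname{Cov}(Z_n)$.

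**Theorem 4.1.** *Let $a_n\to\infty$, and let $c_l>0$ satisfy $\limsup_na_n\lambda_n\le c_l$. Then, for every Borel set $E\subseteq\mathbb R^{2p}$,*

$$\limsup_{n\to\infty}\frac1{a_n}\log\mu_n(E)\le-\inf_{u\in E}\frac{\|\Pi u\|^2}{4c_l}.$$

**Proof:** Let $F_n$ consist of the first $p$ coordinates of $Z_n$. By (5), $\Lambda_n\to0$ and $\operatorname{Cov}(F_n)$ converges to the kernel matrix of the $p$ points. Its eigenvalues therefore eventually exceed some $\kappa>0$.

Suppose $\Lambda_n>0$, and let $\nu$ be a corresponding unit eigenvector of $C_n$. The vectors $\zeta=(\alpha,0)+\beta(-\nu,\nu)$, with $\alpha\in\mathbb R^p$ and $\beta\in\mathbb R$, form a subspace of dimension $p+1$. By independence of $F_n$ and $\Pi Z_n$, and then the Cauchy-Schwarz inequality,

$$\operatorname{Var}(\zeta^\top Z_n)\ge\kappa\|\alpha\|^2+\Lambda_n\beta^2\ge\frac{(\|\alpha\|+\sqrt2|\beta|)^2}{1/\kappa+2/\Lambda_n}\ge\frac{\|\zeta\|^2}{1/\kappa+2/\Lambda_n}.$$

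The min-max principle gives $\Lambda_n\le(2+\Lambda_n/\kappa)\lambda_n$, which also holds when $\Lambda_n=0$. Thus $\limsup_na_n\Lambda_n\le2c_l$. Apply (8) with $v_n=(2c_l+\eta)/a_n$ and let $\eta\searrow0$. □

For $p=1$, this is Theorem 4.1 of Li & Ryzhov (2022), with the same constant. For $p=2$, it holds under the hypotheses of their Theorem 3.1, and its rate function equals $I^l$ wherever $I^l$ is finite.

If $s\ge4$ and one of the points is not regular, we do not obtain the infinite values in (10). The original argument derives them from the bound $P_{X_n}=O(h_n^s)$, which can fail at such points (Section 6.2). Wherever that bound does hold, the proof of Corollary 3.1 applies unchanged.

### 4.2 The uncentered estimator

The formula displayed by Li and Ryzhov is $\mathcal L_nf=\hat f_n-b_n$, where $b_n=m-\mathcal L_nm$. Using it in $Z_n$ leaves all covariances unchanged and shifts $\Pi Z_n$ by $(b_n(x),b_n(x^*))^\top$. Let $\beta_n$ be the norm of this shift. By the triangle inequality, (8) holds with $\max\{\Delta(E)-\beta_n,0\}$ in place of $\Delta(E)$.

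Corollary 3.1 and Theorem 4.1 therefore remain valid if $\beta_n\to0$. This is the case when $m=0$. It is also the case when $m$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $k$, since then $|b_n|\le\|m\|_{\mathcal H}\sqrt{P_{X_n}}$ by the Cauchy-Schwarz inequality.

The condition $\beta_n\to0$ is also necessary. If $\beta_n\ge\eta>0$ infinitely often, then by symmetry of the errors, the set $\{\|\Pi u\|\ge\eta\}$ has probability at least $\frac12$ infinitely often. This contradicts (9). Section 6.3 shows that Lipschitz continuity of $m$ does not ensure $\beta_n\to0$.

## 5 Applications: false ordering and pointwise error

Let $G\subseteq D$ satisfy the cone condition. For example, $G=D$ is allowed when $D$ is a cube. Put $c_D=\Phi(-c_L/\sqrt{c_1})$, where $\Phi$ is the standard Gaussian cdf.

**Theorem 5.1.** *For all $n$ and all $\delta>0$,*

$$\sup_{x,x^*\in G}\pi_n(x,x^*)\le\frac1{c_D}\exp\Big(-\frac{\delta^2}{8c_P}h_n^{-s}\Big),$$

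$$\sup_{x\in G}P\big(|\hat f_n(x)-f(x)|\ge\delta\big)\le\exp\Big(-\frac{\delta^2}{2c_P}h_n^{-s}\Big).$$

*Both bounds hold over an arbitrary compact $D$ if $(c_P,s)$ is replaced by $(c_2,2)$.*

**Proof:** Since $\pi_n(x,x)=0$, take $x\ne x^*$. By (4) and the Lipschitz property of $m$, we have $P(f(x)\ge f(x^*))\ge c_D$. On the set $E=\{u_1\le u_2-\delta,\ u_3\ge u_4\}$, we have $(u_3-u_1)-(u_4-u_2)\ge\delta$. Hence $\Delta(E)^2\ge\delta^2/2$, and Theorem 3.1 gives the first bound.

For the second, apply Theorem 3.1 with $x^*=x$ and $E=\{\|\Pi u\|^2\ge2\delta^2\}$. □

Li and Ryzhov state the first bound with $h_n^{-s/2}$ in general, and with $h_n^{-s}$ for two exceptional configurations of $T$. Here no case distinction is needed.

## 6 Counterexamples

We now justify the three qualifications listed in Section 1.

### 6.1 General closed sets

**Proposition 6.1.** *Let $x\ne x^*$, and suppose that at least one of them is never a design point. Let $T_1,T_2,c_l>0$ and $a_n\to\infty$. There is a closed set $E$ for which the left-hand side of (9) is $0$ and the right-hand side is $-\infty$.*

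**Proof:** Let $\psi(u)=(T_2,-T_1)\,\Pi u$. The variable $\psi(Z_n)$ is centered Gaussian and independent of $\hat f_n(x)$. It is a linear combination of values of $\mathcal E$ with a nonzero coefficient at an unobserved point, so its standard deviation $\tau_n$ is positive. Define

$$E=\bigcup_{n\ge1}\big\{u:\ u_1\ge a_n^{1/4},\ \psi(u)\ge\tau_n\big\}.$$

A bounded set meets only finitely many members of this union, so $E$ is closed. Since $\psi>0$ on $E$, formula (10) gives $I^l=\infty$ on $E$.

On the other hand, $\hat f_n(x)$ is Gaussian with mean $m(x)$ and variance tending to $\phi(0)>0$. Hence

$$\mu_n(E)\ge\Phi(-1)\,P\big(\hat f_n(x)\ge a_n^{1/4}\big)=\exp\big(-O(a_n^{1/2})\big).\qquad\square$$

If both points belong to the design, then eventually $\Pi Z_n=0$ and (9) is trivial. In every other case, the statement for all closed sets fails. The gap is in Lemma 6.2 of Li & Ryzhov (2022), whose proof takes the projection of a closed set to be closed.

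### 6.2 General compact domains

In the last two examples, $d=1$ and $k(y,y')=e^{-(y-y')^2}$, so (3) holds for every $s$. We regard $\mathcal E$ as a mean-square smooth process on $\mathbb R$. For finite $Y$, the variables $\mathcal E'(0)$, $\mathcal E''(0)$ and $\mathcal E(z)$, $z\in Y$, are linearly independent. Indeed, under (2) they correspond to the functions $i\omega$, $-\omega^2$ and $e^{i\omega z}$.

**Proposition 6.2.** *Let $m=0$. There are a compact set $D\supseteq\{0,1\}$ and a dense design such that $P_{X_n}(0)\ge h_n^{2+1/n}$ for $n\ge2$. Moreover, for each $\delta>0$ there is $C$ such that $\pi_n(0,1)\ge\exp(-Ch_n^{-2-1/n})$ for all large $n$.*

**Proof:** Set $x_1=1$, and suppose $X_{n-1}\subset(0,1]$ has been chosen. The quantity $\eta^{-2}P_{X_{n-1}\cup\{\eta\}}(0)$ is the squared distance from $(\mathcal E(\eta)-\mathcal E(0))/\eta$ to the span of $\mathcal E(\eta)$ and $\mathcal E(X_{n-1})$. As $\eta\searrow0$, it tends to the squared distance from $\mathcal E'(0)$ to the span of $\mathcal E(0)$ and $\mathcal E(X_{n-1})$, which is positive.

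We can thus choose $0<x_n\le x_{n-1}/2$ with $P_{X_n}(0)\ge x_n^{2+1/n}$. For $D=\{0,x_1,x_2,\dots\}$ we have $h_n=x_n$, which proves the first claim.

A false ordering occurs if $-2\delta\le\hat f_n(0)-f(1)\le-\delta$ and $e_n(0)\ge2\delta$. These events are independent. The probability of the first has a positive limit, and that of the second is at least $\Phi(-2\delta h_n^{-1-1/(2n)})$. □

Thus the exponent $2$ in the last sentence of Theorem 5.1 cannot be increased. In particular, for $s>4$, even the speed $h_n^{-s/2}$ requires some condition on the domain.

### 6.3 General Lipschitz means

Vazquez & Bect (2009) pointed out a gap in an earlier claim that kernel interpolants converge for all continuous functions. The next example shows that convergence can fail for a Lipschitz function.

**Proposition 6.3.** *Let $D=[-1,1]$ and $m(y)=|y|$. There is a dense design for which $b_n(1)$ is unbounded.*

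**Proof:** Let $Y\subset(-1,1)$ be finite with $0\in Y$. For small $\eta>0$, let $g_\eta$ be the kernel interpolant of $\eta m$ on $Y\cup\{\pm\eta\}$. Its values on $Y$ tend to zero as $\eta\searrow0$. Its first and second central difference quotients at $0$, with step $\eta$, equal $0$ and $2$.

Write the interpolation equations, and the kernel basis, in terms of these difference quotients. The matrix of the system converges to the covariance matrix of $\mathcal E(Y),\mathcal E'(0),\mathcal E''(0)$, which is invertible. Hence $g_\eta$ converges pointwise to a function

$$g(y)=e^{-y^2}\Big(Ay+By^2+\sum_{z\in Y}\alpha_ze^{2zy}\Big)$$

with $g=0$ on $Y$, $g'(0)=0$ and $g''(0)=2$.

By repeated use of Rolle's theorem, a nonzero function of this form has at most $|Y|+1$ real zeros, counted with multiplicity. The zeros in $Y$ account for all of them, so $g(1)\ne0$. The interpolant of $m$ takes the value $g_\eta(1)/\eta$ at $1$, and this is unbounded as $\eta\searrow0$.

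Now start the design at $0$. At stage $j$, append the next unused point of a dense sequence in $(-1,1)$, followed by a new pair $\pm\eta$ that makes $|b_n(1)|\ge j$. □

## 7 Conclusion

The moderate deviations inequalities for Gaussian process regression follow from the tail of a two-dimensional Gaussian vector and a bound on the posterior variance. That bound needs only univariate interpolation at the point where the variance is largest. The argument gives the speed $h_n^{-s}$ at regular points and $h_n^{-2}$ on every compact domain. We have not determined the intermediate speeds that may arise on domains with cusps.
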